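# The price of unknown propensity scores in positive unlabelled multi-label learning with label sets of bounded VC dimension

Claude

*Autonomous unpublished manuscript*

We study positive unlabelled data with $K$ target variables and an unknown labelling mechanism. Each positive target is labelled with conditional probability at least a known $c>0$, which may otherwise depend arbitrarily on the features, the targets and the other labels. We show that if the possible label sets form an unknown family of VC dimension at most $d$, then the total error that this mechanism forces in large samples does not grow with $K$. First, we give an identifiable upper bound on the posterior probabilities whose total gap is at most the conditional entropy of the targets divided by $c$. Second, we give a polynomial-time method that reconstructs the targets of $n$ observations, with expected sum of squared error rates $O(c^{-3}(d+Kn^{-1/(80d)}))$. For bounded features and Lipschitz losses, the square root of this quantity controls the extra error of feature screening and of weighted empirical risk minimization under an $\ell_{2,1}$ constraint. For $n\ge K$ and $c\le 1/2$ we prove lower bounds of the same form, with $d+Kn^{-16/d}$, for feature selection and, when the constraint is sufficiently tight, for the logistic risk.

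**Keywords:** positive and unlabelled data, multi-label classification, propensity score, feature selection, VC dimension, sum-of-squares relaxation.

## 1. Introduction

**1.1. Problem description.** In positive unlabelled multi-label (PU-ML) learning, an instance with features $\mathbf x$ has binary targets $y_1,\dots,y_K$, but the training data record only surrogates $s_k\le y_k$. A medical record, for example, lists the diseases that were diagnosed and is silent about the rest. The probability that a positive target is recorded, called the propensity score, is unknown and varies between instances.

Teisseyre (2022) proposed to select features and fit classifiers for such data by weighted empirical risk minimization with $\ell_{2,1}$ regularization. The weights should separate unlabelled negative entries from unlabelled positive ones, and they depend on the propensity score. He replaced this score by the midpoint of an interval known to contain it. His risk bound concerns the exact weights, and finding accurate weights was left open.

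The underlying question is how much must be lost, compared with an oracle that sees the targets, when the propensity score is neither known nor modelled. For a single target the loss is a constant, however large the sample. One might therefore expect a total loss of order $K$. We show that, for propensity scores bounded away from zero, the worst-case loss is governed instead by the VC dimension of the family of possible label sets.

**1.2. Related work.** Most PU methods take the propensity score to be constant, which is the SCAR assumption (Elkan and Noto, 2008). Under SCAR, the surrogates can replace the targets in some feature selection procedures (Sechidis and Brown, 2018). Without SCAR, the score is usually assumed known (Coudray *et al.*, 2023) or is identified through a model or a structural condition (Gerych *et al.*, 2022; Furmańczyk *et al.*, 2023). Schultheis *et al.* (2022) discuss the weaknesses of the propensity models used with very many labels.

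The closest results use dependence between labels. Hsieh *et al.* (2015) recover a binary matrix from a uniform sample of its positive entries, under a nuclear norm condition. Li *et al.* (2023) identify instance-independent noise rates from label correlations, under conditional independence or with additional information. Semi-random matrix completion (Cheng and Ge, 2018) permits unknown, unequal sampling probabilities, but it assumes low rank and that the sampled positions are known. We know of no earlier guarantee for PU data that allows both an arbitrary mechanism and an unknown family of label sets whose matrix may have full rank.

Several of our tools are borrowed. The proof of Theorem 1 adapts the information gain argument of Haussler *et al.* (1994). Preferring the smallest positive set that covers the labelled examples is an idea of Liu *et al.* (2002). Lemma 1 uses sum-of-squares moment certificates in the manner of Hopkins and Li (2018) and Kothari *et al.* (2018). It is close in purpose to the biclique certificates of Buhai *et al.* (2023). Removing a logarithm by applying a VC bound to level sets of the error also appears in the work of Aden-Ali *et al.* (2024).

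**1.3. Contribution.** We assume that every positive target is labelled with conditional probability at least $c$. In Section 3 we regress each surrogate on the features and on the other surrogates. This gives an identifiable upper bound on the posterior probabilities. Its total gap is at most the conditional entropy of the targets divided by $c$, with no assumption on their distribution.

Our main result is in Section 4. Suppose that the label sets have VC dimension at most $d$. Knowing only $c$ and $d$, we reconstruct the true targets in polynomial time. Once $n\ge(\mathrm eK/d)^{80d}$, the $m$-th worst target has error rate $O(c^{-2}(d/m)^{3/4})$ with high probability. The squared error rates of all $K$ targets therefore sum to $O(d/c^3)$. This sum is the quantity that matters for $\ell_{2,1}$ constraints, and we deduce bounds for classification and feature screening with bounded features.

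Section 5 gives lower bounds for $n\ge K$. For fixed $c\le1/2$, the upper and lower bounds on the squared price both have the form
$$d+Kn^{-\Theta(1/d)} .$$
The constants in the two exponents differ.

## 2. Multi-label positive unlabelled learning

**2.1. Background.** Let $(\mathbf x^{(i)},\mathbf y^{(i)},\mathbf s^{(i)})$, $i=1,\dots,n$, be independent copies of $(\mathbf x,\mathbf y,\mathbf s)\in\mathbb R^p\times\{0,1\}^K\times\{0,1\}^K$. Only the features and the surrogates are observed. We write $x_{ij},y_{ik},s_{ik}$ for their entries, and $\mathbf s_{-k}$ for $\mathbf s$ without its $k$-th coordinate. The data are *PU* if $s_k\le y_k$ for all $k$. Put
$$q_k(\mathbf x)=P(y_k=1|\mathbf x),\qquad s_k(\mathbf x)=P(s_k=1|\mathbf x),\qquad e_k(\mathbf x)=P(s_k=1|y_k=1,\mathbf x).$$
The letter $C$ denotes absolute constants, $\mathrm e$ is Euler's number, and logarithms are natural. We use two assumptions, with $0<c\le 1$ and $1\le d\le K$.

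**(A1)** $P(s_k=1|\mathbf x,\mathbf y,\mathbf s_{-k})\ge c\,y_k$ almost surely, for every $k$.

**(A2)** $\mathbf y$ takes values in a family $\mathcal Y\subseteq\{0,1\}^K$ of VC dimension at most $d$. That is, on any $d+1$ targets, at least one of the $2^{d+1}$ patterns never occurs.

Assumption (A1) holds when labels are recorded independently with arbitrary measurable propensity scores $e_k(\mathbf x)\ge c$. It also allows dependent labelling.

The family in (A2) is unknown. By the lemma of Sauer (1972), it has at most
$$M_m:=\sum_{j=0}^d\binom mj\le(\mathrm em/d)^d \tag{1}$$
patterns on any $m\ge d$ targets. Here are three examples.

- If there are $M$ possible label sets, the dimension is at most $\log_2M$.
- Suppose that $y_k=I(a_k^T\mathbf x_T+b_k^T\mathbf u>0)$, where $T$ is a common set of relevant features and $\mathbf u\in\mathbb R^r$ is unobserved. The dimension is at most $|T|+r$. If $r=1$, $b_k=1$ and $\mathbf u$ is logistic and independent of $\mathbf x$, every target follows a logistic model.
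- The $K=2^d-1$ non-trivial parities of $d$ fair bits satisfy (A2). They are pairwise independent, so their covariance matrix has no low-rank structure.

**2.2. Naive approach: Treating the targets separately.** For PU data, $s_k(\mathbf x)=e_k(\mathbf x)q_k(\mathbf x)$. The naive method estimates $s_k(\mathbf x)$ in place of $q_k(\mathbf x)$. The midpoint rule of Teisseyre (2022) estimates $2s_k(\mathbf x)/(1+s_k(\mathbf x))$.

No rule that obtains $q_k$ from the law of $(\mathbf x,s_k)$ alone can succeed, even for $d=1$ and $c=1/2$. Compare the following two distributions. In the first, all targets equal one and are labelled independently with probability $1/2$. In the second, all targets equal a single fair bit, independent of $\mathbf x$, and are fully labelled. Each pair $(\mathbf x,s_k)$ has the same law in both, while every posterior differs by $1/2$. Such a rule has total squared error at least $K/16$ in one of the two cases.

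## 3. Method 1: Bounding the posterior with the other surrogate variables

The other surrogates carry information about $y_k$, and (A1) limits how far they can lower its chance of being labelled. This suggests defining
$$r_k=P(s_k=1|\mathbf x,\mathbf s_{-k}),\qquad \bar q_k(\mathbf x)=E\big[\min(1,r_k/c)\,\big|\,\mathbf x\big].$$
Both quantities depend only on the observed distribution and on $c$. For $J\subseteq\{1,\dots,K\}$, let $H_{\mathbf x}(\mathbf y_J)$ be the entropy of $(y_k)_{k\in J}$ under the conditional law at $\mathbf x$.

**Theorem 1.** *Suppose that the data are PU and satisfy (A1). For almost every $\mathbf x$ we have $\bar q_k(\mathbf x)\ge q_k(\mathbf x)$ for all $k$, and*
$$\sum_{k\in J}\big(\bar q_k(\mathbf x)-q_k(\mathbf x)\big)\le \frac{H_{\mathbf x}(\mathbf y_J)}{c}\qquad\text{for all }J. \tag{2}$$
*If the support of $\mathbf y$ given $\mathbf x$ has VC dimension at most $d$, in particular under (A2), then*
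$$\sum_{k=1}^K\big(\bar q_k(\mathbf x)-q_k(\mathbf x)\big)^2\le \frac{22d}{c}\log\frac{\mathrm e}{c}. \tag{3}$$

*Proof.* We condition on $\mathbf x$ throughout. By (A1), $r_k\ge cP(y_k=1|\mathbf s_{-k})$. Hence $\min(1,r_k/c)\ge P(y_k=1|\mathbf s_{-k})$, and $\bar q_k\ge q_k$.

For $k\in J$, let $\mathcal S_k=(s_l: l\in J,\ l<k)$. Put $\pi_k=P(y_k=1|\mathcal S_k)$ and $\tilde r_k=P(s_k=1|\mathcal S_k)=E[r_k|\mathcal S_k]$. We apply Jensen's inequality and then the bound $v-\pi\le v(1-\pi)$, valid for $v\le 1$. This gives
$$\bar q_k-q_k\le E[\min(1,\tilde r_k/c)-\pi_k]\le c^{-1}E[(1-\pi_k)\tilde r_k].$$
The mutual information $I(y_k;s_k|\mathcal S_k)$ is the average divergence of the law of $s_k$ given $(y_k,\mathcal S_k)$ from its law given $\mathcal S_k$. When $y_k=0$ we have $s_k=0$, so this divergence equals $-\log(1-\tilde r_k)\ge\tilde r_k$. Therefore
$$E[(1-\pi_k)\tilde r_k]\le I(y_k;s_k|\mathcal S_k)\le I(\mathbf y_J;s_k|\mathcal S_k).$$
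By the chain rule, the right-hand sides sum to $I(\mathbf y_J;\mathbf s_J)\le H(\mathbf y_J)$. This proves (2).

Now apply (1) and (2) to the $m\ge d$ targets with the largest gaps. The $m$-th largest gap is at most $(d/(cm))\log(\mathrm em/d)$. Let $\ell=\log(\mathrm e/c)$. The $\lceil d\ell/c\rceil$ largest gaps contribute at most $2d\ell/c$ to (3). The others contribute at most
$$\frac d{c^2}\int_{\ell/c}^\infty\frac{\log^2(\mathrm ev)}{v^2}\,dv\le\frac{5d}{c\ell}\log^2\frac{\mathrm e\ell}{c}\le\frac{20d\ell}{c}. \qquad\blacksquare$$

Thus, when $K$ is much larger than $(d/c)\log(\mathrm e/c)$, most posteriors lie close to an identifiable endpoint of their feasible interval. Theorem 1 is a population statement, however. The function $r_k$ has $p+K-1$ arguments and may be as irregular as the labelling mechanism. The next method avoids estimating it.

## 4. Method 2: Recovering the true target variables in polynomial time

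We construct a matrix $F\in[0,1]^{n\times K}$ from the surrogates alone. Its error rate on the $k$-th target is
$$\varepsilon_k=\frac1n\sum_{i=1}^n|F_{ik}-y_{ik}|.$$
A convex relaxation will give a small total error on any chosen set of targets. That is not enough, because the error could concentrate on a few unknown targets. We therefore also search for badly fitted targets and refit them. A held-out score ensures that refitting cannot spoil the guarantees already obtained.

In Sections 4.1 and 4.2 we assume (A1) and (A2), and fix an even integer $t\ge2d$ such that
$$n\ge Q^{10t},\qquad Q:=\mathrm eK/d. \tag{4}$$
Then $K\le Q^d\le n^{1/20}$ and $n\ge \mathrm e^{20}$. We also allow false positives. Put
$$\eta=\max_k\frac1n\sum_is_{ik}(1-y_{ik}),\qquad \bar y_k=\frac1n\sum_iy_{ik},\qquad \lambda_m=4\mathrm et\,M_m^{2/t}.$$
For PU data, $\eta=0$.

**4.1. A convex relaxation.** Draw independent fair bits $h_{ik}$. Split the surrogate matrix into two halves $S^0,S^1$ with entries $s^h_{ik}=s_{ik}I(h_{ik}=h)$.

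Consider polynomials in $w_1,\dots,w_n,z_1,\dots,z_K$, reduced by $w_i^2=w_i$ and $z_k^2=z_k$. The intended meaning is that $z$ marks the negative targets of one label set and $w$ marks the observations having that label set.

A *pseudo-measure* is a linear functional $L$ on the polynomials of degree at most $2$ in $w$ and $4t$ in $z$. It must satisfy $L(f^2)\ge0$ whenever $f$ has degree at most $1$ in $w$ and $2t$ in $z$. We use three consequences.

**(P1)** For such $f$, we have $L(f)^2\le L(1)L(f^2)$.

**(P2)** Let $z^T=\prod_{k\in T}z_k$. Write $f\preceq g$ if $g-f$ is a non-negative combination of terms $z^T$ and $1-z^T$ with $|T|\le2t$. Then $L(w_if)\le L(w_ig)$, because $w_iz^T$ and $w_i(1-z^T)$ equal their own squares.

**(P3)** Let $\phi$ be a non-negative polynomial in one variable, or a non-negative homogeneous polynomial in two variables, of degree at most $t$. Then $\phi$ is a sum of squares. Hence $L(w_i\phi)\ge0$ when affine functions of $z$ are substituted in $\phi$.

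For $h\in\{0,1\}$ and $d\le m\le K$, let $\mathcal F^h_m$ consist of a vector $b\in[0,1]^K$ with $\sum_kb_k\le m$ and pseudo-measures $L_1,\dots,L_m$. We require, for all $i,k,\nu$, that
$$L_\nu(1)\le M_m,\qquad \sum_\nu L_\nu(w_i)\le1,\qquad Z_{ik}:=\sum_\nu L_\nu(w_iz_k)\le b_k, \tag{5}$$
$$L_\nu\Big(w_i\big(t+\textstyle\sum_ks^h_{ik}z_k\big)^t\Big)\le(t+\nu)^tL_\nu(w_i). \tag{6}$$
The vector $b$ selects targets, and $Z_{ik}\ge0$ is the weight with which an entry is declared negative. The index $\nu$ is the number of recorded labels that an observation may contradict. We charge for contradictions through
$$\Pi=\frac1n\sum_{i,\nu}\nu L_\nu(w_i),\qquad \Phi=\frac1n\sum_{i,k}Z_{ik}-\frac{16}c\Pi .$$
The first lemma shows that a feasible point cannot declare many positive entries negative.

**Lemma 1.** *With probability at least $1-1/(2n)$, every point of every $\mathcal F_m^h$ satisfies*
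$$\frac1n\sum_{i,k}Z_{ik}y_{ik}\le\frac8c(\lambda_m+\Pi). \tag{7}$$

*Proof.* Condition on the features and targets. Generate $s_{i1},\dots,s_{iK}$ in turn, setting $s_{ik}=1$ when an independent uniform variable $U_{ik}$ is at most the conditional probability of that event. By (A1), this probability is at least $cy_{ik}$. For fixed $h$, put $\kappa=c/2$ and $\xi_{ik}=I(U_{ik}\le c,\ h_{ik}=h)$. These are independent Bernoulli variables with mean $\kappa$, and $s^h_{ik}\ge y_{ik}\xi_{ik}$.

Group the observations by their true label sets. There are at most $Q^d$ groups. Those with fewer than $nQ^{-t}$ members together contribute at most $Q^{d-t}K\le1$ to the left-hand side of (7).

For each remaining group and each tuple $(k_1,\dots,k_{2t})$, let $\hat\mu$ be the group average of $\prod_l(\kappa-\xi_{ik_l})$, and let $\mu$ be its expectation. Up to order there are $\binom{K+2t-1}{2t}\le Q^{4t}$ tuples. By Hoeffding's inequality and (4), we have $|\hat\mu-\mu|\le Q^{-2t}$ for all these groups, all tuples and both $h$, except with probability
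$$4Q^{5t}\exp(-nQ^{-5t}/2)\le 1/(2n).$$
The rest of the argument is deterministic.

Fix a feasible point and one of these groups, of size $N$ and with positive targets $\Gamma$. Sums over $i$ and $i'$ now run over this group. Define
$$g_i=\sum_{k\in\Gamma}(\kappa-\xi_{ik})z_k,\qquad f_i=t+\sum_{k\in\Gamma}\xi_{ik}z_k,\qquad u=g_i+f_i=t+\kappa\sum_{k\in\Gamma}z_k .$$
Expand $N^{-1}\sum_ig_i^{2t}$ over the tuples in $\Gamma^{2t}$. The expectation $\mu$ vanishes unless every index in the tuple is repeated. In that case the tuple has $j\le t$ distinct indices, and $|\mu|\le\kappa^j$. At most $j^{2t}$ tuples have a given set of $j$ indices, and $j^{2t}/j!\le \mathrm e^tt^{2t-j}$. The deviations $|\hat\mu-\mu|$ sum to at most $(K/Q)^{2t}\le t^{2t}$. Consequently,
$$\frac1N\sum_ig_i^{2t}\preceq t^{2t}+\sum_{j=1}^t\mathrm e^tt^{2t-j}\Big(\kappa\sum_{k\in\Gamma}z_k\Big)^j\preceq2(\mathrm et)^tu^t. \tag{8}$$

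Fix $\nu$, and put
$$\alpha_\nu=\frac1N\sum_iL_\nu(w_i),\qquad X=\frac1N\sum_iL_\nu(w_iu^t),\qquad W=\frac1N\sum_iw_ig_i^t .$$
We have the identity
$$\frac1{N^2}\sum_{i,i'}w_{i'}g_i^{2t}-W^2=\frac1{2N^2}\sum_{i,i'}(w_{i'}g_i^t-w_ig_{i'}^t)^2 .$$
Together with (8) and (P2), it gives $L_\nu(W^2)\le2(\mathrm et)^tX$. By (P1),
$$L_\nu(W)^2\le2M_m(\mathrm et)^tX.$$
Since $\xi_{ik}\le s^h_{ik}$ for $k\in\Gamma$, constraint (6) and (P2) give $L_\nu(w_if_i^t)\le(t+\nu)^tL_\nu(w_i)$. Applying (P3) to $(g+f)^t\le2^{t-1}(g^t+f^t)$, we obtain
$$X\le\sqrt{M_m(4\mathrm et)^tX}+2^{t-1}(t+\nu)^t\alpha_\nu .$$
Let $\beta=\lambda_m+2\nu$, so that $\beta\ge2(t+\nu)$. Using $\sqrt{aX}\le(a+X)/2$ and $M_m\ge m$, we get
$$X\le M_m(4\mathrm et)^t+\beta^t\alpha_\nu\le\lambda_m^t/m+\beta^t\alpha_\nu .$$
The inequality $u\le\beta+u^t/\beta^{t-1}$ holds for every real $u$. By (P3),
$$\frac1N\sum_iL_\nu(w_iu)\le\beta\alpha_\nu+X/\beta^{t-1}\le2\beta\alpha_\nu+\lambda_m/m .$$
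Summing over $\nu$ and using $\sum_\nu\alpha_\nu\le1$ yields
$$\frac\kappa N\sum_i\sum_{k\in\Gamma}Z_{ik}\le3\lambda_m+4\sum_\nu\nu\alpha_\nu .$$
Finally, sum over the groups with weights $N/n$. The left-hand side of (7) is at most $(3\lambda_m+4\Pi)/\kappa+1\le8(\lambda_m+\Pi)/c$. ∎

**4.2. The algorithm.** We use two semidefinite programs. Each is solved by a fixed deterministic procedure that returns a feasible point whose value is within $1$ of the optimum.

*Fit$(J,m)$*, for $|J|\le m$. For $h=0,1$, maximize $\Phi$ over $\mathcal F^h_m$, with $b$ equal to the indicator of $J$ and with $z_k$ replaced by zero for $k\notin J$. Call the resulting matrices $Z^0,Z^1$. For each $k\in J$, return the column with entries $1-Z_{ik}^{1-h_{ik}}$. Each entry is thus predicted from the half that does not contain it.

*Search$(v,m)$*, for $v\in\mathbb R^K$. Maximize $\Phi-\sum_kb_k(1-v_k)$ over $\mathcal F_m^0$. The vertices of $\{b\in[0,1]^K:\sum_kb_k\le m\}$ are the indicators of sets of size at most $m$. Write the resulting $b$ as a convex combination of at most $K+1$ of them, and return these sets.

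Both programs have size polynomial in $n$, since there are at most $Q^{4t}$ monomials of degree at most $4t$ in $z$. Their variables are bounded by $M_m$. A strictly feasible point of polynomial bit length is obtained by taking each $L_\nu$ to be a small multiple of evaluation at $(w,z)=(\mathbf 1,\mathbf 0)$, plus a much smaller multiple of the uniform average over the cube. The ellipsoid method therefore solves the programs as required, in time polynomial in $n$ and in the bit length of $c$, which we take to be rational (Grötschel *et al.*, 1988).

Put $\Delta_m=17(\lambda_m+\eta m)/c$.

**Lemma 2.** *On the event of Lemma 1, the following hold for all $m$ and all $J$ with $|J|\le m$.*

*(a) The error rates of the columns returned by Fit$(J,m)$ sum to at most $2\Delta_m$.*

*(b) For every $v$, some set $J'$ returned by Search$(v,m)$ satisfies*
$$\sum_{k\in J'}(v_k-\bar y_k)\ge\sum_{k\in J}(v_k-\bar y_k)-\Delta_m .$$

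*Proof.* For a feasible point, let $D=n^{-1}\sum_{i,k}|Z_{ik}-b_k(1-y_{ik})|$. Since $0\le Z_{ik}\le b_k$,
$$\frac1n\sum_{i,k}Z_{ik}+D=\sum_kb_k(1-\bar y_k)+\frac2n\sum_{i,k}Z_{ik}y_{ik}.$$
Lemma 1 therefore gives
$$\Phi+D\le\sum_kb_k(1-\bar y_k)+16\lambda_m/c. \tag{9}$$

Next we exhibit a good feasible point. Let $b$ be the indicator of $J$, and put
$$\zeta_{ik}=b_k(1-y_{ik}),\qquad \nu_i=\max\Big(1,\sum_ks^h_{ik}\zeta_{ik}\Big).$$
By (1), the rows $\zeta_i$ take at most $M_m$ distinct values $\zeta$. Let $L_\nu$ be the sum, over these values, of the evaluations at $z=\zeta$ and $w_i=I(\zeta_i=\zeta,\ \nu_i=\nu)$. Then (5) and (6) hold, $Z_{ik}=\zeta_{ik}$, and $\Pi\le1+\eta m$. This point has
$$\Phi\ge\sum_{k\in J}(1-\bar y_k)-16(1+\eta m)/c. \tag{10}$$

Since $\lambda_m\ge17$, we have $\Delta_m\ge1+16(\lambda_m+1+\eta m)/c$. Comparing (9) with (10) shows that both solutions in Fit have $D\le\Delta_m$, which proves (a). The same comparison shows that the solution in Search satisfies
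$$\sum_kb_k(v_k-\bar y_k)\ge\sum_{k\in J}(v_k-\bar y_k)-\Delta_m.$$
The left-hand side is an average over the returned sets, which proves (b). ∎

To compare candidate columns $f\in[0,1]^n$ for the $k$-th target, we use the observable score
$$V_k(f)=\frac1n\sum_i\Big[f_i+\frac2c\,s_{ik}(1-f_i)\Big].$$
This is an augmented inverse propensity estimate of $\bar y_k$ (Robins *et al.*, 1994), computed with the deliberately low propensity $c/2$. Errors of either sign then bias it upwards. Write $\varepsilon_k(f)=n^{-1}\sum_i|f_i-y_{ik}|$.

**Lemma 3.** *With probability at least $1-1/(2n)$, the constant column $f=\mathbf 1$ and every column that any Fit$(J,m)$ returns for a target $k$ satisfy*
$$\varepsilon_k(f)-\frac4{cK}\le V_k(f)-\bar y_k\le\frac2c\big(\varepsilon_k(f)+\eta\big). \tag{11}$$

*Proof.* The upper bound holds for every $f$, as is seen by treating $y_{ik}=0$ and $y_{ik}=1$ separately. For $f=\mathbf 1$ we have $V_k(f)-\bar y_k=\varepsilon_k(f)$.

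Now fix $J,m,k,h$, and condition on the targets, all the bits and $S^{1-h}$. The values $f_i$ with $h_{ik}=h$ are then fixed. The corresponding $s_{ik}$ are independent, with means at least $cy_{ik}$ by (A1). By Hoeffding's inequality,
$$\frac1n\sum_{i:h_{ik}=h}(1-f_i)(cy_{ik}-s_{ik})\le\frac1K,$$
except with probability $\exp(-2n/K^2)$. There are at most $2K^22^K$ choices of $(J,m,k,h)$, and $K\le n^{1/20}$. The total exceptional probability is therefore at most $1/(2n)$.

Add the two halves and use the identity $f_i+2y_{ik}(1-f_i)-y_{ik}=|f_i-y_{ik}|$. This gives the lower bound. ∎

The algorithm is as follows.

1. Set all entries of $F$ to one.
2. Let $v_k$ be the score of the $k$-th column of $F$. For every $m=d,\dots,K$ and every set $J$ returned by Search$(v,m)$, run Fit$(J,m)$. For each target, keep the column with the lowest score among the current column and the new candidates.
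3. If the sum of the scores has fallen by at least $1$, go to Step 2. Otherwise return $F$.

**Theorem 2.** *Assume (A1) and (A2). Let $t\ge2d$ be even and let $n\ge(\mathrm eK/d)^{10t}$. The algorithm runs in polynomial time, with an exponent independent of $d$ and $t$. With probability at least $1-1/n$, every set $J$ of $m\ge d$ targets satisfies*
$$\sum_{k\in J}\varepsilon_k\le\frac C{c^2}\Big[t\Big(\frac{\mathrm em}d\Big)^{2d/t}+\eta m\Big]. \tag{12}$$

*Proof.* The scores are non-negative and initially sum to $K$. Hence Step 2 is executed at most $K+1$ times, and each execution solves $O(K^2)$ programs.

Work on the events of Lemmas 1 and 3. Let $v$ and $v'$ be the scores before and after the last execution of Step 2. Given $J$, take the set $J'$ from Lemma 2(b). By Lemma 2(a) and (11), the columns $f^k$ returned by Fit$(J',m)$ satisfy
$$\sum_{k\in J'}\big(V_k(f^k)-\bar y_k\big)\le\frac2c(2\Delta_m+\eta m)\le\frac{5\Delta_m}c .$$
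No score increases, so the stopping rule gives
$$1>\sum_k(v_k-v'_k)\ge\sum_{k\in J'}\big(v_k-V_k(f^k)\big)\ge\sum_{k\in J}(v_k-\bar y_k)-\frac{6\Delta_m}c .$$
Since $v'\le v$, the lower bound in (11) yields
$$\sum_{k\in J}\varepsilon_k\le1+\frac4c+\frac{6\Delta_m}c\le\frac{7\Delta_m}c.$$
Together with (1), this proves (12). ∎

The term $\eta$ makes the theorem stable under noise in the targets. Suppose that $\mathbf y$ is obtained from some $\mathbf y^\circ\in\mathcal Y$ by conditionally independent flips of probability at most $1/2$. Suppose also that it is labelled independently with $e_k(\mathbf x)\ge c$. Then Theorem 2 applies to $\mathbf y^\circ$, with $c/2$ in place of $c$ and with $\eta$ at most the largest fraction of flips in a column.

We now return to PU data and remove the condition on $n$.

**Corollary 1.** *For PU data satisfying (A1) and (A2), and for every $n$, one can compute $F$ in time polynomial in $n$ and $K$ such that*
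$$E\sum_{k=1}^K\varepsilon_k^2\le\delta_n^2:=\frac C{c^3}\big(d+Kn^{-1/(80d)}\big). \tag{13}$$

*Proof.* Take $t=8d$, and first suppose that (4) holds. Apply (12) to the $m\ge d$ targets with the largest error rates. The $m$-th largest rate is at most $\min\{1,Cc^{-2}(d/m)^{3/4}\}$. Splitting the sum of squares at $m=dc^{-8/3}$ bounds it by $Cdc^{-8/3}$. The exceptional event adds at most $K/n\le1$ to the expectation.

If (4) fails, let $K_0=\lfloor(d/\mathrm e)n^{1/(80d)}\rfloor$, which is less than $K$. If $K_0<d$, then (13) holds for any $F$. Otherwise, cover the targets by at most $2K/K_0$ blocks of size $K_0$. Each block satisfies (A1), (A2) and (4). Treat the blocks separately, and note that $Kd/K_0\le2\mathrm eKn^{-1/(80d)}$. ∎

**4.3. Weighted empirical risk minimization and feature selection.** Take $F$ from Corollary 1 and reset $F_{ik}=1$ wherever $s_{ik}=1$. This cannot increase any $\varepsilon_k$.

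Let $A\in\mathbb R^{K\times p}$ have rows $a_k$ and columns $A_j$, and let $\mathcal A=\{A:\sum_j\|A_j\|_2\le\Lambda\}$. Given losses $l^+$ and $l^-$ for positive and negative examples, let $\hat A$ minimize over $\mathcal A$ the risk
$$\hat R(A)=\sum_{k=1}^K\frac1n\sum_{i=1}^n\Big[F_{ik}\,l^+(a_k^T\mathbf x^{(i)})+(1-F_{ik})\,l^-(a_k^T\mathbf x^{(i)})\Big].$$
This is the second weighted risk of Teisseyre (2022), with new weights $1-F_{ik}$ on the unlabelled entries.

Replacing $F_{ik}$ by $y_{ik}$ gives the oracle's empirical risk $\hat R_{\mathbf y}$. Let $R=E\hat R_{\mathbf y}$, and let $A^*$ minimize $R$ over $\mathcal A$. The usual bound on the oracle's expected excess risk is
$$\omega_n=E\sup_{A\in\mathcal A}\,[R(A)-\hat R_{\mathbf y}(A)].$$
For feature screening, put
$$\theta_j=E[x_j\mathbf y]\in\mathbb R^K,\qquad \hat\theta_j=\frac1n\sum_ix_{ij}(F_{i1},\dots,F_{iK}).$$
If the features are centred, $\theta_j$ lists the covariances of $x_j$ with the targets. In that case $-\theta_j$ is the $j$-th column of the gradient of the logistic risk at zero.

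**Theorem 3.** *Suppose that the data are PU and satisfy (A1) and (A2). Assume that $\|\mathbf x\|_\infty\le B$ and that $l^+,l^-$ are $\rho$-Lipschitz. Then*
$$E[R(\hat A)-R(A^*)]\le\omega_n+4\rho\Lambda B\,\delta_n, \tag{14}$$
$$E\max_j\|\hat\theta_j-\theta_j\|_2\le\tau_n:=CB\sqrt{\frac{K\log(2p)}n}+B\delta_n. \tag{15}$$
*For $\gamma\in(0,1)$, select the features with $\|\hat\theta_j\|_2>\tau_n/\gamma$. With probability at least $1-\gamma$, this keeps every feature with $\|\theta_j\|_2>2\tau_n/\gamma$ and none with $\theta_j=0$.*

*Proof.* Let $G=\hat R-\hat R_{\mathbf y}$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)$. The function $l^+-l^-$ is $2\rho$-Lipschitz. For $A\in\mathcal A$, the Cauchy–Schwarz inequality gives
$$|G(A)-G(0)|\le2\rho B\sum_j\sum_k\varepsilon_k|A_{kj}|\le2\rho\Lambda B\|\varepsilon\|_2 .$$
Since $\hat R(\hat A)\le\hat R(A^*)$, it follows that
$$\hat R_{\mathbf y}(\hat A)\le\hat R_{\mathbf y}(A^*)+4\rho\Lambda B\|\varepsilon\|_2.$$
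Taking expectations and using (13) proves (14).

For every $j$, the vector $\hat\theta_j$ is within $B\|\varepsilon\|_2$ of $n^{-1}\sum_ix_{ij}\mathbf y^{(i)}$. By Hoeffding's inequality, for each $k$,
$$E\max_j\Big|\frac1n\sum_ix_{ij}y_{ik}-E[x_jy_k]\Big|^2\le \frac{CB^2\log(2p)}n .$$
Summing over $k$ and using (13) gives (15). The last claim follows from Markov's inequality. ∎

The term $\omega_n$ does not involve the labelling mechanism. Applying Lemmas 26.2, 26.9 and 26.11 of Shalev-Shwartz and Ben-David (2014) to each target shows that $\omega_n\le2\rho\Lambda BK\sqrt{2\log(2p)/n}$. For fixed $c$ and large $n$, the bound (14) is thus of order $\rho\Lambda B\sqrt d$. The trivial bound is of order $\rho\Lambda B\sqrt K$. Similarly, a centred feature that has covariance of order $B$ with a sufficiently large multiple of $d$ targets is detected, whatever the mechanism.

The screening statement concerns marginal association. For the logistic loss there is also a comparison that holds for arbitrarily correlated features. The risks $\hat R$ and $\hat R_{\mathbf y}$ have the same Hessian, and their gradients differ by a fixed matrix whose columns have norm at most $B\|\varepsilon\|_2$.

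## 5. Lower bounds

We now show that a term of order $d$ is unavoidable, and so is a power of $n$ with exponent of order $1/d$. One feature suffices. Let $p=1$, let $x$ be uniform on $\{-1,1\}$, and write $\theta=E[x\mathbf y]$. Call a distribution *admissible* if it is PU and satisfies (A1) and (A2).

**Theorem 4.** *Let $c\le1/2$ and $1\le d\le K\le n$. There are a number $\delta$ with*
$$\delta^2\ge\frac1{64}\max\Big\{\min\Big(K,\frac dc\Big),\ Kn^{-16/d}\Big\}$$
*and an admissible $P_0$, under which $x$ is independent of $\mathbf y$, with the following properties.*

*(a) For every selection rule there is an admissible $P$ with $\|\theta\|_2\ge7\delta/8$ and*
$$P_0(x\text{ is selected})+P(x\text{ is not selected})\ge3/4 .$$

*(b) Consider the logistic loss and $\Lambda\le2\delta$. For every estimator $\hat A\in\mathcal A$ there is an admissible $P$ under which $R(\hat A)-R(A^*)\ge\Lambda\delta/2$ with probability at least $1/4$.*

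*Proof.* We describe two ways of generating $(\mathbf y,\mathbf s)$, called models 0 and 1. In model 0 we always have $\mathbf y=\mathbf 1$. The distribution $P_0$ uses model 0 for both values of $x$. For a sign $\sigma$, the distribution $P_\sigma$ uses model 0 when $x=\sigma$ and model 1 when $x=-\sigma$. Its parameter is $\theta=\sigma(\mathbf 1-E_1\mathbf y)/2$, where $E_1$ is expectation in model 1.

We will find a vector $\theta_0$, with $\delta=\|\theta_0\|_2$, that has the following property. For each $\sigma$ and each event $\mathcal E$ determined by the observed sample and any auxiliary randomness, there is an admissible $P_\sigma$ with
$$\|\theta-\sigma\theta_0\|_2\le\delta/8,\qquad P_\sigma(\mathcal E)\ge P_0(\mathcal E)-1/4. \tag{16}$$

*Case 1: $Kn^{-16/d}\le\min(K,d/c)$.* Take $d$ disjoint blocks of $\ell=\min(\lfloor K/d\rfloor,\lfloor1/(2c)\rfloor)$ targets each. Outside the blocks put $y_k=s_k=1$. In both models, the surrogates inside the blocks are independent Bernoulli variables with mean $c$. In model 1, the targets of a block all equal one if the block contains a label, and all equal zero otherwise.

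In model 1, given $y_k=1$ and the other variables, $s_k=1$ has probability $c$ or $1$. So (A1) holds. The label sets are constant on blocks, so (A2) holds too. The observed laws under $P_0$ and $P_\sigma$ coincide.

Take $\theta_0=(\mathbf 1-E_1\mathbf y)/2$, so that (16) holds. On the blocks, its entries equal $(1-c)^\ell/2\ge1/4$. Hence $\delta^2\ge d\ell/16\ge\min(K,d/c)/64$.

*Case 2: $Kn^{-16/d}>\min(K,d/c)$.* Since $K\le n$, this forces $d>16$, and hence $n\ge17$. Put $\epsilon=n^{-8/d}/2$ and $N=n^3$. In model 0, the surrogates are independent Bernoulli variables with mean $1-\epsilon\ge c$. Draw a list of $N$ independent vectors from this law. In model 1, $\mathbf y=\mathbf s$ is a uniformly chosen entry of the list. Take $\theta_0=\epsilon\mathbf 1/2$, so that $\delta^2=Kn^{-16/d}/16$.

Suppose that the list, together with $\mathbf 1$, shows all patterns on some $d+1$ targets. Then $2^d$ fixed patterns, each with at least $(d+1)/2$ zeros, occur in different entries of the list. The probability of this is at most
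$$K^{d+1}\big(N\epsilon^{(d+1)/2}\big)^{2^d}\le n^{d+1-2^d}\le1/n .$$
Next, over the random list, $E\|\theta-\sigma\theta_0\|_2^2\le\delta^2/(N\epsilon)$. The first condition in (16) therefore fails with probability at most $64/(N\epsilon)\le128n^{-5/2}$.

Finally, $n$ draws from the list repeat an index with probability at most $1/(2n)$. If no index repeats, the observed sample, averaged over the list, has the same law as under $P_0$. These three probabilities sum to less than $1/4$. Averaging over the list shows that some list gives an admissible $P_\sigma$ satisfying (16).

Part (a) follows from (16), with $\mathcal E$ the event that $x$ is not selected.

For part (b), identify $A$ with a vector $a\in\mathbb R^K$ satisfying $\|a\|_2\le\Lambda$. Then
$$R(a)-R(0)=\sum_k\log\cosh(a_k/2)-a^T\theta ,$$
and the sum lies between $0$ and $\Lambda^2/8$. Choose $\sigma$ so that $\mathcal E=\{\sigma\hat a^T\theta_0\le0\}$ has $P_0(\mathcal E)\ge1/2$, and take $P_\sigma$ from (16). On $\mathcal E$ we have $R(\hat a)-R(0)\ge-\Lambda\delta/8$. The vector $a=\sigma\Lambda\theta_0/\delta$ satisfies $R(a)-R(0)\le\Lambda^2/8-7\Lambda\delta/8$. On $\mathcal E$, the excess risk is thus at least $3\Lambda\delta/4-\Lambda^2/8\ge\Lambda\delta/2$. ∎

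The construction in Case 1 is valid for every $n$. Its two models have the same observed law and entropy at most $d\log2$. Their posteriors differ by at least $1/2$ on at least $\min(K,d/c)/4$ targets. For $c\le1/2$ and $K\ge d/c$, no identifiable quantity can therefore improve (2), in the worst case, by more than a constant factor. Nor can it improve (3) by more than a factor of order $\log(\mathrm e/c)$.

The factor $1/c$ in Case 1 uses dependent labelling. With $\ell=1$, and in Case 2, the labels are recorded independently. The lower bound with $d$ in place of $\min(K,d/c)$ therefore also holds in the usual propensity score model.

## 6. Conclusions

We have quantified the cost of an unknown labelling mechanism when positive targets are labelled with probability at least $c$ and the label sets have VC dimension at most $d$. For fixed $c\le1/2$, the unavoidable total squared error of the posterior probabilities is of order $d$, for any number $K\ge d$ of targets. Weights with total squared error of this order can be computed in polynomial time from $(\mathrm eK/d)^{O(d)}$ observations. For $n\ge K$, Theorem 4 shows that an exponent proportional to $d$ is necessary to reach the corresponding accuracy in feature selection.

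The guarantees are informative only when $K$ is large compared with $d$. They do not give consistency for each individual target, which is impossible under our assumptions. The semidefinite programs are too large for practical use, and we report no experiments.

Three questions remain open. The first is the exact exponent of $n$. The second is whether a polynomial-time method can replace $c^{-3}$ by $c^{-1}$. The third is whether the relaxation can be replaced by a cheaper predictor. The proof of Lemma 3 applies to other cross-fitted predictors as well, so such predictors can be compared without estimating the propensity score.
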